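\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\bat}{\mathrm{bat}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\Bin}{\mathrm{Binomial}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Exchange Rate Between Competition and Complexity\\ in Multiple-Selection Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who wants to improve on a single posted price can recruit more buyers or use more prices. How many buyers is a price worth? We study this question in the $k$-unit i.i.d.\ prophet inequality. The seller faces $(1+\delta)n$ buyers, fixes $r$ thresholds in advance, and is compared with a prophet who selects the best $k$ of $n$ buyers, where $n\to\infty$. We show that thresholds compound the extra competition like interest. When buyers arrive online, the seller can guarantee the competitive ratio that one threshold attains with $(1+\delta/r)^r n$ buyers. When each threshold is offered to every buyer, as in a descending auction, this number becomes $(1+\delta)^r n$. Both guarantees hold for all $k$, $r$ and $\delta>0$ with no error term, and both are asymptotically tight. Namely, if the single-threshold $(1-\varepsilon)$-competition complexity is $\beta_k\ge1$, then the $r$-threshold complexities are asymptotic to $1+r(\beta_k^{1/r}-1)$ and $\beta_k^{1/r}$ as $\varepsilon\to0$, uniformly in $k$ and $r$. For fixed $k$, the same holds for thresholds that react to sales. For one unit, a second online threshold thus lowers the complexity from $\ln(1/\varepsilon)$ to $(2+o(1))\sqrt{\ln(1/\varepsilon)}$. Finally, for fixed $m>n>k$, the best descending auction with $m$ buyers and $r$ preset thresholds has worst-case loss $\exp(-\Theta(\lambda^r))$, where $\lambda=(m-k)/(n-k)$.
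\end{abstract}

\section{Introduction}

Bulow and Klemperer~\cite{BK} showed that a seller can make up for a simple auction by attracting one more bidder. The amount of additional demand that a simple mechanism needs is now called its competition complexity. For posted prices, it is studied through prophet inequalities in which the algorithm sees more values than the prophet~\cite{BCDV,BCDEFV,CPV}.

In the multiple-selection i.i.d.\ setting, a seller with $k$ units faces $m$ buyers whose values are drawn independently from a known distribution. The prophet collects the $k$ largest among $n$ such values. The $(1-\varepsilon)$-competition complexity is the least ratio $m/n$ at which the seller can secure a $1-\varepsilon$ fraction of the prophet's expected value for every distribution. For $k=1$ and an unrestricted number of thresholds, Brustle et al.~\cite{BCDV} proved that it is $\Theta(\ln\ln(1/\varepsilon))$. For one threshold and any $k$, Cruz-Ossa, Perez-Salazar and Verdugo~\cite{CPV} proved that $zn$ buyers yield, as $n\to\infty$, exactly the competitive ratio
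\[
\Gamma_k(z)=\frac1k\,\EE[\min\{k,\Poi(kz)\}].
\]
The single-threshold competition complexity is therefore the solution $\beta_k(\varepsilon)$ of $\Gamma_k(z)=1-\varepsilon$. In particular, $\beta_1(\varepsilon)=\ln(1/\varepsilon)$.

These results concern the two ends of the range of complexity, and for one unit the two ends are exponentially far apart. They give no information about a seller who plans a regular price and one or two markdowns. We therefore ask: \emph{at what rate can thresholds be exchanged for buyers?}

There are two natural ways of adding thresholds to the algorithm of~\cite{CPV}. In the \emph{online} model, different buyers face different thresholds and each buyer is seen once. In the \emph{batched} model, the seller offers the first threshold to everybody, offers the remaining stock to everybody at the second threshold, and so on. The models coincide for one threshold. As the number of thresholds grows, the batched algorithm approaches the prophet itself.

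\paragraph{Our contribution.} We prove that in large markets, $r$ thresholds fixed in advance and $(1+\delta)n$ buyers guarantee at least the ratios
\[
\Gamma_k\big((1+\delta/r)^r\big)\quad\text{(online)}\qquad\text{and}\qquad \Gamma_k\big((1+\delta)^r\big)\quad\text{(batched)}.
\]
The extra competition $\delta$ behaves as an interest rate. Online thresholds compound it $r$ times within one period, and batched thresholds earn it for $r$ periods. We also prove a converse. As a result, whenever $\beta_k(\varepsilon)\ge1$, the competition complexities of $r$ preset thresholds are at most
\begin{equation}\label{eq:star}
\beta_*^{\on}=1+r\big(\beta_k(\varepsilon)^{1/r}-1\big)\qquad\text{and}\qquad \beta_*^{\bat}=\beta_k(\varepsilon)^{1/r},
\end{equation}
and these bounds are tight up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly in $k$ and $r$. For fixed $k$, they remain tight when the thresholds may depend on past sales.

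For $k=1$ and fixed $r$, the online complexity is thus asymptotic to $r(\ln(1/\varepsilon))^{1/r}$. The doubly logarithmic order of~\cite{BCDV} is reached precisely when $r=\Omega(\ln\ln(1/\varepsilon))$. For small $\delta$ the two formulas behave very differently: the online one is at most $e^{\delta}\approx1+\delta$, while the batched one is at least $1+r\delta$.

In the batched model, competition has a strong effect even in a fixed finite market. For $k=1$ and $m=n\ge2$, the loss with $r$ thresholds is known to be $\Omega(1/r^2)$~\cite{BNS}. We show that for any $n>k$, \emph{one} additional buyer makes the loss doubly exponentially small in $r$, and we find the exact base of the inner exponential for preset thresholds.

\subsection{Problem Formulation}

An instance is a non-increasing function $v\ge0$ on $(0,1)$ with a finite positive integral. Buyer $t$ has value $v(U_t)$, where the quantiles $U_t$ are independent and uniform on $(0,1)$. A threshold is a quantile $q\in(0,1]$, and buyer $t$ \emph{passes} it if $U_t\le q$. This amounts to breaking ties at random. Restricting to continuous value distributions would not affect any result, since adding a small multiple of $1-u$ to $v(u)$ removes all atoms. We write $\OPT_n(v)$ for the expected sum of the $k$ largest among $n$ values.

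An \emph{online} algorithm has thresholds $q_1\le\dots\le q_r$ and assigns one of them to each of the $m$ buyers. Buyers arrive in order, and a buyer is served if she passes her threshold and stock remains. A \emph{batched} algorithm has thresholds $q_1\le\dots\le q_r$ and runs for $r$ rounds. In round $i$ it serves the buyers with quantile in $(q_{i-1},q_i]$, in the order of their indices and while stock remains, where $q_0=0$.

We call these algorithms \emph{scheduled}, since all their choices are made in advance. We also consider \emph{adaptive} algorithms. An adaptive online algorithm chooses which of its $r$ thresholds to assign to each buyer as a function of the earlier sales. This includes every table of time- and inventory-dependent thresholds with at most $r$ distinct entries. An adaptive batched algorithm chooses any $q_i\ge q_{i-1}$ as a function of the numbers of sales in the earlier rounds. For $k=1$, the two notions coincide.

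For $\bullet\in\{\on,\bat\}$, the competitive ratio and the competition complexity are
\[
\gamma^{\bullet}_{m,n,k,r}=\inf_v\sup_{\ALG}\frac{\ALG(v)}{\OPT_n(v)},\qquad
\beta^{\bullet}_{k,r}(\varepsilon)=\limsup_{n\to\infty}\ \inf_{m\ge k}\{m/n:\gamma^{\bullet}_{m,n,k,r}\ge1-\varepsilon\},
\]
where $\ALG(v)$ is the expected total value of the buyers served. The supremum is over scheduled algorithms unless we say otherwise. Since the algorithm is chosen after $v$, randomization does not help. For $r=1$, these are the quantities studied in~\cite{CPV}.

\subsection{Technical Overview of Our Results}

In Section~\ref{sec:curves} we describe an algorithm by its allocation curve, which counts the expected number of buyers served up to each quantile. The prophet's curve is smooth and concave, while a scheduled algorithm with $r$ thresholds has a polygonal curve with $r$ vertices.

In Section~\ref{sec:guarantee} we circumscribe a polygon about the prophet's curve. We label each tangent by the abscissa at which it reaches height $k$, and we choose tangents whose labels form a geometric progression. The key step is a pair of inequalities for concave functions (Lemma~\ref{lem:tangent}). They bound the competition needed for a vertex in terms of the ratio between the labels of its two sides. These ratios telescope, which gives both compounding formulas with no loss (Theorem~\ref{thm:guarantee}).

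In Section~\ref{sec:converse} we prove the converse (Theorem~\ref{thm:converse}). The difficulty is that one instance must defeat all choices of thresholds, including those tailored to it. Our instance combines a rare high value, which penalizes a low first price, with a staircase of values, which penalizes large markdowns. An algorithm that avoids both penalties cannot lower its price fast enough to sell out with the required probability (Lemma~\ref{lem:jump}).

Section~\ref{sec:complexity} deduces the competition complexities (Theorem~\ref{thm:complexity}) and treats fixed finite markets (Theorem~\ref{thm:finite}). Table~\ref{tab} shows that most of the saving in our bounds comes from the first few thresholds.

\begin{table}[htbp]
\centering
\begin{tabular}{l|cccccc}
\hline
 & $r=1$ & $r=2$ & $r=3$ & $r=5$ & $r=10$ & $r\to\infty$\\
\hline
Online & 13.82 & 6.44 & 5.20 & 4.46 & 4.01 & 3.63\\
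Batched & 13.82 & 3.72 & 2.40 & 1.70 & 1.31 & 1\\
\hline
\end{tabular}
\caption{The upper bounds \eqref{eq:star} for $k=1$ and $\varepsilon=10^{-6}$, rounded up.}
\label{tab}
\end{table}

\subsection{Related Work}

The i.i.d.\ prophet inequality originates with Hill and Kertz~\cite{HK}. See~\cite{CFHOV} for the optimal single-selection guarantee and~\cite{AM,BPV,JMZ} for multiple selections. Perez-Salazar, Singh and Toriello~\cite{PST} and Li, Wu and Wu~\cite{LWW} study online algorithms with few thresholds when $k=1$ and $m=n$. Limits on the number of prices have also been studied in multi-unit combinatorial markets~\cite{Huang} and for heterogeneous buyers~\cite{JL}.

The works closest to ours are~\cite{CPV} and~\cite{BCDV}. Competition complexity has further been studied for non-identical values~\cite{BCDEFV}, correlated values~\cite{EG1} and random order~\cite{EG2}. Kong and Murthy~\cite{KM} study it for a fixed distribution in large multi-unit markets. We know of no earlier characterization for a prescribed number $r\ge2$ of thresholds.

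Several of our tools come from this literature. Comparing an algorithm with the prophet quantile by quantile is standard. The case $r=1$ of our polygon is the dual solution of~\cite{CPV}, and the rare high value is taken from the hard instances of~\cite{PST,CPV}. Thresholds whose failure probabilities fall doubly exponentially already underlie the $\ln\ln(1/\varepsilon)$ bounds of~\cite{BCDV,BCDEFV}.

The batched model is due to Alaei et al.~\cite{AMMN}, who show how to implement its thresholds as an equilibrium of a descending auction with $r$ price levels. Without extra buyers, losses of order $1/r^2$ appear in priority service~\cite{Wilson} and in auctions with bounded communication~\cite{BNS}. The arXiv version of~\cite{AMMN} states a ratio of $1-e^{-r}$ for $k=1$ and $m=n$. We do not use that statement, which conflicts with the lower bound of~\cite{BNS} for large $r$. Indeed, if the thresholds cut $[0,1]$ into cells of lengths $\ell_0,\dots,\ell_r$, then with two uniform buyers the loss is at least $\sum_i\ell_i^3/6\ge1/(6(r+1)^2)$.

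\section{An Allocation Curve Formulation}\label{sec:curves}

The \emph{allocation curve} $A(u)$ of an algorithm is the expected number of buyers it serves whose quantile is at most $u$. The prophet's curve is $Q_n$, where
\[
Q_N(u)=\EE[\min\{k,\Bin(N,u)\}].
\]
We have $Q_N(0)=0$ and $Q_N'(0)=N$. For $N>k$, we also have $Q_N(1)=k$, and $Q_N'>0>Q_N''$ on $(0,1)$ by the derivative formulas in~\cite[Proposition~1]{CPV}.

\begin{proposition}\label{prop:curves}
The following statements hold.
\begin{enumerate}[label=\normalfont(\alph*)]
\item If $A\ge\gamma Q_n$ on $[0,1]$, then $\ALG(v)\ge\gamma\,\OPT_n(v)$ for every $v$. If $v(u)=\sum_jw_j\one\{u\le\theta_j\}$, then $\ALG(v)=\sum_jw_jA(\theta_j)$ and $\OPT_n(v)=\sum_jw_jQ_n(\theta_j)$.
\item For an online algorithm, scheduled or adaptive, $A(u)=\sum_{i=1}^rs_i\min\{1,u/q_i\}$, where $s_i$ is the expected number of sales at the $i$-th threshold.
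\item For a scheduled batched algorithm, $A$ is the linear interpolation of $Q_m$ at $0,q_1,\dots,q_r$, extended as a constant beyond $q_r$.
\end{enumerate}
\end{proposition}

\begin{proof}
The total value served is the integral over $y>0$ of the number of served buyers with value above $y$. Each set $\{u:v(u)>y\}$ is an interval starting at $0$, and (a) follows. For (b), a buyer's threshold and the stock she finds are independent of her quantile. Given that she is served at $q_i$, her quantile is therefore uniform on $(0,q_i]$. For (c), the first $i$ rounds sell $\min\{k,|\{t:U_t\le q_i\}|\}$ units, and a buyer served in round $i$ has a uniform quantile in $(q_{i-1},q_i]$.
\end{proof}

In large markets we use the scaled quantile $x=nu$ and the functions
\[
P(x)=\EE[\min\{k,\Poi(x)\}],\qquad D(x)=k-P(x).
\]
Thus $\Gamma_k(z)=P(kz)/k$, and $Q_n(x/n)\to P(x)$ uniformly on bounded intervals. Since $P'(x)=\PP[\Poi(x)\le k-1]$, we have $P'(0)=1$, and $P'>0>P''$ on $(0,\infty)$.

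\begin{proposition}\label{prop:decay}
The function $D(x)\exp\big((\sqrt x-\sqrt k)^2\big)$ is non-increasing on $[k,\infty)$.
\end{proposition}

\begin{proof}
Let $N\sim\Poi(x)$. Differentiating the Poisson weights gives
\[
xD'(x)=\EE[(N-x)(k-N)_+]\le(k-x)D(x).
\]
Hence $-D'(x)/D(x)\ge1-k/x\ge1-\sqrt{k/x}$, which is the derivative of $(\sqrt x-\sqrt k)^2$.
\end{proof}

\section{Compounding via Tangent Polygons}\label{sec:guarantee}

Our guarantees are collected in the following theorem. The algorithms behind it are scheduled and deterministic, and their quantiles do not depend on the instance.

\begin{theorem}\label{thm:guarantee}
Let $k,r\ge1$ and $\beta=1+\delta>1$. Then
\[
\liminf_{n\to\infty}\gamma^{\on}_{\lceil\beta n\rceil,n,k,r}\ge\Gamma_k\big((1+\delta/r)^r\big),\qquad
\liminf_{n\to\infty}\gamma^{\bat}_{\lceil\beta n\rceil,n,k,r}\ge\Gamma_k\big((1+\delta)^r\big).
\]
Moreover, for all integers $m>n>k$,
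\begin{equation}\label{eq:finite}
\gamma^{\bat}_{m,n,k,r}\ge\frac1k\,Q_m\Big(1-(1-k/n)^{(m/n)^{r-1}}\Big).
\end{equation}
\end{theorem}

For $r=1$, the right side of \eqref{eq:finite} is the exact ratio $Q_m(k/n)/k$ of~\cite{CPV}. For $k=1$, it is at least $1-\exp(-(m/n)^r)$.

We begin with the polygon. Let $H$ be either $P$ on $[0,\infty)$, or $Q_n$ on $[0,1)$ with $n>k$. Denote by $T_a$ the tangent to $H$ at $a$. It reaches height $k$ at
\[
M(a)=a+\frac{k-H(a)}{H'(a)},\qquad\text{so that}\qquad T_a(x)=k-H'(a)\,(M(a)-x).
\]
The function $M$ is continuous and strictly increasing, because $M'=-(k-H)H''/(H')^2$. Also, $M(a)>a$, and $M(a)$ lies in the domain of $H$; for $H=Q_n$ this follows from $T_a(1)>Q_n(1)=k$. Consequently, $M$ attains every point of the domain that is at least $M(0)=k/H'(0)$. We also define
\[
\Lambda(a)=H^{-1}(T_a(0)).
\]
This function is increasing and satisfies $\Lambda(0)=0$ and $\Lambda(a)\le a$.

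The next lemma is the main ingredient. Its proof appears in Section~\ref{sec:tangentproof}.

\begin{lemma}\label{lem:tangent}
Let $a<b$, and let $x\in(a,b)$ be the point where $T_a$ and $T_b$ cross. Then
\begin{align}
T_a(x)&\le H\Big(\frac{M(b)}{M(a)}\,x\Big),\label{eq:tan1}\\
\frac{\Lambda(b)-\Lambda(a)}{x}&\le\frac{M(b)}{M(a)}-1+\frac{\Lambda(b)}{M(b)}-\frac{\Lambda(a)}{M(a)}.\label{eq:tan2}
\end{align}
\end{lemma}

Given $0=a_0<\dots<a_{r-1}$, let
\[
G=\min\{T_{a_0},\dots,T_{a_{r-1}},k\}.
\]
This concave polygon lies above $H$ and has vertices $x_1<\dots<x_r$. For $i<r$, the vertex $x_i$ is the crossing of $T_{a_{i-1}}$ and $T_{a_i}$. It lies below height $k$, so $x_i<M(a_{i-1})$. The last vertex is $x_r=M(a_{r-1})$. By comparing the drops in slope at the vertices, we get
\begin{equation}\label{eq:G}
G(x)=\sum_{i=1}^rc_i\min\{1,x/x_i\},
\end{equation}
where $c_i=T_{a_i}(0)-T_{a_{i-1}}(0)$ for $i<r$ and $c_r=k-T_{a_{r-1}}(0)$.

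\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
Take $H=P$. Set $\rho=1+\delta/r$ in the online model and $\rho=1+\delta$ in the batched model, and let $\gamma=\Gamma_k(\rho^r)$. Choose $a_i$ with $M(a_i)=k\rho^i$, so that $x_r=k\rho^{r-1}$. In both models we use the thresholds $q_i=x_i/n$.

We have $Q_n(x/n)\le(1+o(1))G(x)$ uniformly on $[0,n]$. Indeed, outside $[x_1,x_r]$ we have $G(x)=\min\{x,k\}\ge Q_n(x/n)$, and on this interval $Q_n(x/n)\to P(x)\le G(x)$ uniformly. Furthermore, $A(x/n)$ and $G(x)$ vanish at $0$, are linear between consecutive vertices, and are constant after $x_r$. By Proposition~\ref{prop:curves}(a), it is thus enough to show
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}A(x_i/n)\ge\gamma\,G(x_i)\qquad\text{for }i=1,\dots,r.
\end{equation}

\emph{Batched model.} Here $A(x_i/n)=Q_m(x_i/n)\to P(\rho x_i)$. For $i<r$, this limit is at least $G(x_i)$ by \eqref{eq:tan1}. For $i=r$, it equals $P(k\rho^r)=\gamma k=\gamma G(x_r)$.

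\emph{Online model.} Let $\Lambda_i=\Lambda(a_i)$ for $0\le i<r$, and let $t_i=(\Lambda_i-\Lambda_{i-1})/x_i$ for $1\le i<r$. Summing \eqref{eq:tan2} gives
\[
\sum_{i<r}t_i\le(r-1)(\rho-1)+\Lambda_{r-1}/x_r.
\]
Since $\beta=1+r(\rho-1)$, the remaining time $t_r=\beta-\sum_{i<r}t_i$ is at least $\rho-\Lambda_{r-1}/x_r$. This is positive because $\Lambda_{r-1}\le a_{r-1}<x_r$. It also follows that
\[
\Lambda_r:=\Lambda_{r-1}+t_rx_r\ge\rho x_r=k\rho^r.
\]
Assign $q_1$ to the first $\lfloor t_1n\rfloor$ buyers, $q_2$ to the next $\lfloor t_2n\rfloor$, and so on, with $q_r$ assigned to all remaining buyers. The number of buyers who pass in the first $i$ blocks converges in distribution to $\Poi(\Lambda_i)$. Hence $s_i\to P(\Lambda_i)-P(\Lambda_{i-1})$. This limit equals $c_i$ for $i<r$, and it is at least $c_r-(1-\gamma)k$ for $i=r$. By Proposition~\ref{prop:curves}(b) and \eqref{eq:G},
\[
\lim_{n\to\infty}A(x/n)\ge G(x)-(1-\gamma)\,k\min\{1,x/x_r\}\ge\gamma\,G(x).
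\]
The last step uses $G(x)\ge k\min\{1,x/x_r\}$, which holds by concavity. This proves \eqref{eq:goal}.

\emph{Finite markets.} Let $\sigma(u)=1-(1-u)^{m/n}$. We first show that $Q_m(u)\ge Q_n(\sigma(u))$. Throw $\Poi(-m\ln(1-u))$ balls uniformly into $m$ bins, or into $n$ bins. The number of occupied bins is $\Bin(m,u)$ in the first case and $\Bin(n,\sigma(u))$ in the second. When $j$ bins are occupied, the next ball opens a new one with probability $1-j/m\ge1-j/n$. The two processes can therefore be coupled so that the first count is never smaller.

Now take $H=Q_n$, so that $M(a_0)=k/n$, and choose $M(a_i)=\sigma(M(a_{i-1}))$. Use the thresholds $q_i=x_i$. Since $\sigma$ is concave, $\sigma(0)=0$ and $x_i<M(a_{i-1})$, we have $\sigma(x_i)\ge x_iM(a_i)/M(a_{i-1})$ for $i<r$. Then \eqref{eq:tan1} yields
\[
A(x_i)=Q_m(x_i)\ge Q_n(\sigma(x_i))\ge G(x_i)\qquad\text{for }i<r.
\]
At the last vertex, $A(x_r)/G(x_r)=Q_m(x_r)/k\le1$. Thus $A\ge(Q_m(x_r)/k)\,G\ge(Q_m(x_r)/k)\,Q_n$ everywhere. Since $x_r=1-(1-k/n)^{(m/n)^{r-1}}$, this proves \eqref{eq:finite}.
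\end{proof}

\subsection{Proof of Lemma~\ref{lem:tangent}}\label{sec:tangentproof}

Write $M_a,M_b,\Lambda_a,\Lambda_b$ for the values of $M$ and $\Lambda$, and write $p_a=H'(a)$ and $p_b=H'(b)$. Let $y=T_a(x)=T_b(x)$. As $x<b<M_b$,
\begin{equation}\label{eq:cross}
k-y=p_a(M_a-x)=p_b(M_b-x)>0.
\end{equation}

To prove \eqref{eq:tan1}, let $w=xM_b/M_a$, which lies in $(x,M_b)$. If $w\ge b$, then $H(w)\ge H(b)=T_b(b)\ge y$. Suppose that $w<b$. We have $H(a)=y-p_a(x-a)$ and $H(b)=y+p_b(b-x)$. Since $H$ lies above its chord on $[a,b]$,
\[
(b-a)(H(w)-y)\ge(w-a)\,p_b(b-x)-(b-w)\,p_a(x-a).
\]
The right side is nonnegative, because $0\le a<x<w<b<M_b$ implies
\[
\frac{w-a}{x-a}\cdot\frac{b-x}{b-w}\ \ge\ \frac wx\cdot\frac{M_b-x}{M_b-w}=\frac{M_b-x}{M_a-x}=\frac{p_a}{p_b}.
\]

To prove \eqref{eq:tan2}, we rearrange it as
\begin{equation}\label{eq:rearranged}
(M_b-\Lambda_a)\Big(\frac1x-\frac1{M_a}\Big)\le(M_b-\Lambda_b)\Big(\frac1x-\frac1{M_b}\Big).
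\end{equation}
The definition of $\Lambda$ gives $k-H(\Lambda_a)=p_aM_a$. Together with \eqref{eq:cross}, this shows
\[
\frac1x-\frac1{M_a}=\frac{k-y}{x\,(k-H(\Lambda_a))},
\]
and the same identity holds with $b$ in place of $a$. Hence \eqref{eq:rearranged} is equivalent to $f(\Lambda_a)\le f(\Lambda_b)$, where $f(z)=(M_b-z)/(k-H(z))$. For $z\le b$,
\[
f'(z)=\frac{H'(z)\,(M_b-M(z))}{(k-H(z))^2}\ge0.
\]
Since $\Lambda_a\le\Lambda_b\le b$, the proof is complete.\qed

\section{A Matching Hard Instance}\label{sec:converse}

We now show that the large-market inequalities of Theorem~\ref{thm:guarantee} are reversed after an adjustment of $\beta$. The size of the adjustment is governed by
\begin{equation}\label{eq:eta}
\eta(\beta)=\frac{3h}{\sqrt{k\beta}},\qquad
h=\begin{cases}\sqrt L&\text{for scheduled algorithms,}\\ \sqrt L+\sqrt k&\text{for adaptive algorithms,}\end{cases}
\qquad L=5\ln(2k\beta).
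\end{equation}
For $\beta\ge1$ we have $h\ge1$ and $\eta(\beta)\le3\sqrt{10/e}+3<9$, and $\beta\eta(\beta)$ is increasing in $\beta$. The quantity $\eta(\beta)$ does not depend on $r$. It tends to zero as $k\beta\to\infty$ in the scheduled case, and as $\beta\to\infty$ in the adaptive case.

\begin{theorem}\label{thm:converse}
Let $k,r\ge1$ and $\beta\ge1$. For either scheduled or adaptive algorithms, with the corresponding $\eta=\eta(\beta)$ and with $\hat\beta=\beta(1+2\eta)^2$, we have
\begin{align*}
\limsup_{n\to\infty}\max_{m\le\beta n}\gamma^{\on}_{m,n,k,r}&\le\Gamma_k\Big(\big(1+(\hat\beta-1)/r\big)^r\Big),\\
\limsup_{n\to\infty}\max_{m\le\beta n}\gamma^{\bat}_{m,n,k,r}&\le\Gamma_k\big(\beta^r(1+2r\eta)^2\big)\le\Gamma_k(\hat\beta^r).
\end{align*}
\end{theorem}

The last inequality is Bernoulli's inequality. We prove the other two together. Set
\[
B=k\big(1+(\hat\beta-1)/r\big)^r\quad\text{(online)},\qquad B=k\beta^r(1+2r\eta)^2\quad\text{(batched)}.
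\]
Our goal is an instance on which every algorithm has relative loss at least $D(B)/k-o(1)$.

Consider an algorithm for $m\le\beta n$ buyers. We describe it by what it does as long as nothing is sold. In the online model, let $q_1\le\dots\le q_r$ be its thresholds, and let $t_in$ be the number of buyers assigned the $i$-th threshold along the history with no sales. Thus $\sum_it_i\le\beta$. In the batched model, let $q_1\le\dots\le q_r$ be the thresholds used along that history. In this section we write
\[
x_i=-n\ln(1-q_i),\qquad \Lambda_0=0,\qquad
\Lambda_i=\begin{cases}\sum_{l\le i}t_lx_l&\text{(online)},\\ \beta x_i&\text{(batched)},\end{cases}
\]
with the conventions $0\cdot\infty=0$ and $q_{r+1}=x_{r+1}=\infty$. Finally, let $S(z)=D(z)$ in the scheduled case and $S(z)=e^{-z}$ in the adaptive case, with $S(\infty)=0$.

\begin{proposition}\label{prop:deficit}
For $u\in[0,1]$ we have $A(u)\le u\min\{m,k/q_1\}$. If also $1\le i\le r+1$ and $u\le q_i$, then
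\[
k-A(u)\ge S(\Lambda_{i-1})\,(1-u/q_i).
\]
\end{proposition}

\begin{proof}
The bound $A(u)\le mu$ is immediate. The bound $A(u)\le ku/q_1$ follows from Proposition~\ref{prop:curves}(b) in the online model. In the batched model it is trivial for $u\ge q_1$. For $u<q_1$, only buyers served in the first round contribute, and their quantiles are uniform on $(0,q_1]$.

For the second claim, consider the online model. With $s=\sum_{l<i}s_l$, Proposition~\ref{prop:curves}(b) gives $A(u)\le s+(k-s)u/q_i$. It remains to show $k-s\ge S(\Lambda_{i-1})$. Among the buyers assigned one of the first $i-1$ thresholds along the history with no sales, let $Y$ count those who pass that threshold. A Bernoulli variable of mean $q_l$ is stochastically dominated by $\Poi(x_l/n)$, so $Y$ is dominated by $\Poi(\Lambda_{i-1})$. For a scheduled algorithm, $k-s\ge\EE[(k-Y)_+]\ge D(\Lambda_{i-1})$. For an adaptive algorithm, on the event $Y=0$ the first unit is not sold at one of the first $i-1$ thresholds. Thus $k-s\ge\PP[Y=0]\ge e^{-\Lambda_{i-1}}$.

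In the batched model, let $Y$ count the buyers with quantile at most $q_{i-1}$. Again $Y$ is dominated by $\Poi(\Lambda_{i-1})$. A scheduled algorithm has $(k-Y)_+$ units left after round $i-1$. On the event $Y=0$, an adaptive algorithm has all its units left and uses $q_i$ next. A unit that is left is sold in round $i$, sold later, or never sold. In the first case, its buyer's quantile is uniform on $(q_{i-1},q_i]$ and exceeds $u$ with probability at least $1-u/q_i$. In the other two cases the unit does not count toward $A(u)$. Taking expectations proves the claim.
\end{proof}

The staircase in our instance is built on the grid
\[
g_j=(\sqrt k+jh)^2,\qquad j\ge0.
\]
Let $J$ be the largest index with $g_J\le B$. We have $J\ge1$, since $B\ge k\hat\beta=(\sqrt{k\beta}+6h)^2$. We say that the algorithm \emph{jumps over} $j\ge1$ if there is $i\in\{1,\dots,r+1\}$ with
\[
\Lambda_{i-1}\le g_{j-1}\qquad\text{and}\qquad x_i\ge g_{j+1}.
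\]
For $i\le r$, this is a markdown that comes too early. For $i=r+1$, it means that stock is left over too often. The following lemma is proved in Section~\ref{sec:jumpproof}.

\begin{lemma}\label{lem:jump}
If $x_1\le(1+\eta)k$, then the algorithm jumps over some $j\in\{1,\dots,J\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We first check that
\begin{equation}\label{eq:gap}
D(g_j)\le k\,e^{-jL}S(g_{j-1})\qquad\text{for }j\ge1.
\end{equation}
In the scheduled case, Proposition~\ref{prop:decay} gives $D(g_j)\le e^{-(2j-1)L}D(g_{j-1})$. In the adaptive case, it gives $D(g_j)\le ke^{-j^2h^2}$. Here $\sqrt{g_{j-1}}=jh-\sqrt L$, so $j^2h^2-g_{j-1}=\sqrt L\,(2jh-\sqrt L)\ge jL$. This proves \eqref{eq:gap} in both cases.

Define $\theta_j=1-e^{-g_j/n}$, $w_j=3kj\beta/S(g_{j-1})$ and $W=\sum_{j=1}^Jw_j$. The instance is
\[
v(u)=n\,\one\{u\le n^{-2}\}+\sum_{j=1}^Jw_j\one\{u\le\theta_j\}.
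\]
Let $K=2k\beta\ge2$, so that $e^{-L}=K^{-5}$ and $k^2\beta\le K^2/4$.

\emph{The prophet.} By Proposition~\ref{prop:curves}(a), $\OPT_n(v)\to1+kW-\sum_jw_jD(g_j)$. By \eqref{eq:gap},
\begin{equation}\label{eq:prophet}
\sum_{j=1}^Jw_jD(g_j)\le3k^2\beta\sum_{j\ge1}je^{-jL}\le6k^2\beta K^{-5}\le\frac1{2K}.
\end{equation}

\emph{The algorithm.} Propositions~\ref{prop:curves}(a) and~\ref{prop:deficit} give
\begin{equation}\label{eq:alg}
\ALG(v)\le\min\Big\{\beta,\frac k{nq_1}\Big\}+kW-\sum_{j=1}^Jw_j\,(k-A(\theta_j)),
\end{equation}
and every term of the sum is nonnegative. If $x_1>(1+\eta)k$, then $nq_1\ge(1+\eta)k-o(1)$, and so
\begin{equation}\label{eq:alg2}
\ALG(v)\le kW+\frac1{1+\eta}+o(1),
\end{equation}
where the error term does not depend on the algorithm or on $m$.

Otherwise, by Lemma~\ref{lem:jump}, the algorithm jumps over some $j\le J$. For each $j\le J$,
\[
\lim_{n\to\infty}\Big(1-\frac{\theta_j}{\theta_{j+1}}\Big)=1-\frac{g_j}{g_{j+1}}>1-\sqrt{\frac{g_j}{g_{j+1}}}=\frac{h}{\sqrt k+(j+1)h}\ge\frac1{3kj}.
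\]
The index $i$ that witnesses the jump has $q_i\ge\theta_{j+1}$. For large $n$, Proposition~\ref{prop:deficit} therefore gives $k-A(\theta_j)\ge S(g_{j-1})/(3kj)=\beta/w_j$. Then \eqref{eq:alg} gives $\ALG(v)\le kW$, so \eqref{eq:alg2} holds in this case too.

\emph{The ratio.} Since $\eta\ge1/(k\beta)$, we have $\eta/(1+\eta)\ge1/K$. By \eqref{eq:prophet} and \eqref{eq:alg2}, every algorithm falls short of the prophet by at least $1/(2K)-o(1)$. On the other hand, $\OPT_n(v)\le1+kW\le2kW$, because $S\le k$ implies $W\ge1$. The weights increase with $j$, so \eqref{eq:gap} and $J^2e^{-JL}\le e^{-L}$ give
\[
W\le Jw_J\le\frac{3k^2\beta J^2e^{-JL}}{D(g_J)}\le\frac{3}{4K^3D(g_J)}.
\]
Up to $o(1)$, the relative loss is thus at least
\[
\frac1{4KkW}\ge\frac{K^2}{3}\cdot\frac{D(g_J)}k\ge\frac{D(B)}k.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:jump}}\label{sec:jumpproof}

Let $z_l=\max\{k,\Lambda_l\}$ and $\phi(z)=(\sqrt z+3h)^2$, and recall that $3h=\eta\sqrt{k\beta}$. Let $I\le r$ be the least index with $x_{I+1}>\phi(z_I)$. Such an index exists: if none of $0,\dots,r-1$ qualifies, then $z_r$ is finite while $x_{r+1}=\infty$. Moreover, $I\ge1$ because $x_1\le(1+\eta)k\le\phi(k)$.

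Let $j\ge1$ be the least index with $g_{j-1}\ge z_I$. Then $\sqrt{g_{j-1}}<\sqrt{z_I}+h$, and so $g_{j+1}\le\phi(z_I)<x_{I+1}$. Thus the algorithm jumps over $j$. To conclude that $j\le J$, it suffices to prove $\phi(z_I)\le B$. We may use that $x_l\le\phi(z_{l-1})$ for all $l\le I$.

\emph{Batched model.} We have $z_1\le k\beta(1+\eta)$, and hence $\sqrt{\phi(z_1)}\le\sqrt{k\beta}\,(1+2\eta)$. For $2\le l\le I$ we have $z_l\le\beta\phi(z_{l-1})$, that is,
\[
\sqrt{\phi(z_l)}\le\sqrt{\beta\,\phi(z_{l-1})}+\eta\sqrt{k\beta}.
\]
By induction, $\sqrt{\phi(z_l)}\le\sqrt{k\beta^l}\,(1+(l+1)\eta)$. Since $I\le r$, we get $\phi(z_I)\le B$.

\emph{Online model.} For every $z\ge0$,
\[
\phi(z)\le(1+\eta)z+(1+1/\eta)\,9h^2=(1+\eta)(z+\eta k\beta).
\]
Let $y_0=k$ and $y_l=z_l+\eta k\beta$ for $l\ge1$. Then $x_l\le(1+\eta)y_{l-1}$ for $1\le l\le I$, where the case $l=1$ is the hypothesis. Therefore
\begin{equation}\label{eq:time}
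\sum_{l=1}^I\frac{\Lambda_l-\Lambda_{l-1}}{y_{l-1}}\le(1+\eta)\sum_{l=1}^It_l\le(1+\eta)\beta.
\end{equation}
We claim that
\[
\sum_{l=1}^I\frac{z_l-z_{l-1}}{y_{l-1}}\le\beta-1+2\eta\beta.
\]
If $\Lambda_I\le k$, the left side is zero. Otherwise, write $\Lambda_l=z_l+\min\{k,\Lambda_l\}-k$. The increments of $\min\{k,\Lambda_l\}$ add up to $k$, and they occur only at indices with $y_{l-1}\le k(1+\eta\beta)$. They contribute at least $1/(1+\eta\beta)\ge1-\eta\beta$ to the left side of \eqref{eq:time}, which proves the claim.

Since $y_1-y_0=z_1-z_0+\eta k\beta$, the claim gives
\[
\sum_{l=1}^I\Big(\frac{y_l}{y_{l-1}}-1\Big)\le\beta(1+3\eta)-1.
\]
All terms are nonnegative, so $y_1/y_0\le\beta(1+3\eta)$. Multiply this first ratio by $1+\eta$, and append $r-I$ ratios equal to $1$. We obtain $r$ numbers whose product is $(1+\eta)y_I/k$ and whose sum is at most
\[
r+\beta(1+3\eta)(1+\eta)-1\le r+\hat\beta-1.
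\]
The inequality between the arithmetic and geometric means yields $\phi(z_I)\le(1+\eta)y_I\le B$.\qed

\section{Competition Complexity Characterization and Bounds}\label{sec:complexity}

We now combine Theorems~\ref{thm:guarantee} and~\ref{thm:converse}. We assume $\beta_k(\varepsilon)\ge1$, which means that a single threshold needs at least as many buyers as the prophet.

\begin{theorem}\label{thm:complexity}
Let $k,r\ge1$, and let $\varepsilon\in(0,1)$ satisfy $\beta_k(\varepsilon)\ge1$. For $\bullet\in\{\on,\bat\}$, let $\beta_*=\beta_*^{\bullet}$ be as in \eqref{eq:star}. For both scheduled and adaptive algorithms, with the corresponding $\eta$ from \eqref{eq:eta},
\begin{equation}\label{eq:sandwich}
\big(1-41\,\eta(\beta_*)\big)\,\beta_*\le\beta^{\bullet}_{k,r}(\varepsilon)\le\beta_*.
\end{equation}
Furthermore, $\beta^{\bullet}_{k,r}(\varepsilon)=(1+o(1))\beta_*$ as $\varepsilon\to0$. For scheduled algorithms this holds uniformly in $k$ and $r$. For adaptive algorithms it holds for each fixed $k$, uniformly in $r$.
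\end{theorem}

\begin{proof}
Write $\beta_k=\beta_k(\varepsilon)$ and $\eta_*=\eta(\beta_*)$. By \eqref{eq:star}, the argument of $\Gamma_k$ in Theorem~\ref{thm:guarantee} equals $\beta_k$ at $\beta=\beta_*$. Since $\Gamma_k$ is strictly increasing, every $\beta>\beta_*$ gives a ratio above $1-\varepsilon$ for large $n$. This proves the upper bound.

For the lower bound, note that $\hat\beta=\beta+4\beta\eta(1+\eta)\le\beta+40\beta\eta(\beta)$. If $1\le\beta<(1-40\eta_*)\beta_*$, then $\hat\beta<\beta_*$. By Theorem~\ref{thm:converse}, no $m\le\beta n$ attains the ratio $1-\varepsilon$ when $n$ is large. This proves \eqref{eq:sandwich} when $(1-40\eta_*)\beta_*>1$.

In the remaining case we use the bound
\begin{equation}\label{eq:trivial}
\beta^{\bullet}_{k,r}(\varepsilon)\ge1-\varepsilon.
\end{equation}
It holds because the instances $v(u)=\one\{u\le\theta\}$ with $\theta\to0$ show that the ratio is at most $m/n$. As $\beta_k\ge1$,
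\[
\varepsilon\le\frac{D(k)}k=\frac{\EE|\Poi(k)-k|}{2k}\le\frac1{2\sqrt k}\le\eta_*\beta_*.
\]
Hence $1-\varepsilon\ge(1-41\eta_*)\beta_*$, and \eqref{eq:sandwich} follows.

For the asymptotic claim, take any sequence of parameters with $\varepsilon\to0$, with $k$ fixed in the adaptive case. From $\varepsilon=D(k\beta_k)/k\ge e^{-k\beta_k}$ we get $k\beta_k\to\infty$. Whenever $k\beta_*\to\infty$, we have $\eta_*\to0$ and \eqref{eq:sandwich} suffices. In the online model this always happens, since $k\beta_*\ge k(1+\ln\beta_k)\ge\ln(k\beta_k)$. In the batched model $k\beta_*\ge(k\beta_k)^{1/r}$, so it happens when $r$ is bounded.

By passing to subsequences, it remains to treat the batched model with $r\to\infty$. Fix $\xi\in(0,1)$ and let $\beta=(1-\xi)\beta_*$. If $\beta\ge1$, then
\[
\beta^r(1+2r\eta)^2\le(1-\xi)^r(1+18r)^2\beta_k<\beta_k
\]
for large $r$, and Theorem~\ref{thm:converse} gives $\beta^{\bat}_{k,r}(\varepsilon)\ge\beta$. If $\beta<1$, then \eqref{eq:trivial} gives $\beta^{\bat}_{k,r}(\varepsilon)\ge(1-\varepsilon)\beta$. Since $\xi$ is arbitrary, the claim follows.
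\end{proof}

Theorems~\ref{thm:guarantee} and~\ref{thm:converse} also show how thresholds affect the constant in the $\exp(-\Theta(k))$ loss found in~\cite{CPV}. The quantity $1-\Gamma_k(z)$ is within a factor $k$ of $\PP[\Poi(kz)<k]$. Fix $r$ and $\delta>0$, and let $n\to\infty$ and then $k\to\infty$. By Cram\'er's theorem, the worst-case loss of the best scheduled algorithm is
\[
\exp\big(-(1+o(1))\,k\,(z-1-\ln z)\big),
\]
with $z=(1+\delta/r)^r$ in the online model and $z=(1+\delta)^r$ in the batched model. When $r\delta$ is small, $r$ batched thresholds multiply the exponent by about $r^2$, whereas $r$ scheduled online thresholds leave it almost unchanged.

Our last result keeps the market fixed and lets $r$ grow. The compounding factor is then the ratio between the numbers of buyers who must be turned away.

\begin{theorem}\label{thm:finite}
Fix $m>n>k\ge1$ and let $\lambda=(m-k)/(n-k)$. For scheduled batched algorithms, as $r\to\infty$,
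\[
1-\gamma^{\bat}_{m,n,k,r}=\exp(-\Theta(\lambda^r)).
\]
Hence the least number of thresholds that attains the ratio $1-\varepsilon$ is $\ln\ln(1/\varepsilon)/\ln\lambda+O(1)$ as $\varepsilon\to0$. The implicit constants depend on $m$, $n$ and $k$.
\end{theorem}

\begin{proof}
For $N\in\{n,m\}$, let
\[
d_N(p)=k-Q_N(1-p)=\sum_{l<k}(k-l)\binom Nl(1-p)^lp^{N-l}.
\]
The polynomial $d_N(p)/p^{N-k+1}$ is positive on $[0,1]$. Thus there is $C\ge1$ such that, for both values of $N$,
\[
p^{N-k+1}/C\le d_N(p)\le Cp^{N-k+1}\qquad\text{on }[0,1].
\]

\emph{The guarantee.} Let $p_i=C^{-2}\exp(-\lambda^i)$ for $i\ge0$. Since $m>n$, we have $C^2p_i^{m-k}\le p_{i+1}^{n-k}$.

We have $Q_m>Q_n$ on $(0,1)$ and $Q_m'(0)>Q_n'(0)$. Hence there is $c>0$ with $Q_m(u)-Q_n(u)\ge cu$ on $[0,1-p_0]$. Place $r_0$ thresholds in this interval, the last at $1-p_0$, so that $Q_m'$ varies by at most $c$ on each cell. The number $r_0$ does not depend on $r$. By Proposition~\ref{prop:curves}(c), $A(u)\ge Q_m(u)-cu\ge Q_n(u)$ on this interval.

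Place the remaining thresholds at $1-p_1,\dots,1-p_{r-r_0}$. The line $p\mapsto Cp_i^{m-k}p$ lies above $d_m$ at both ends of $[p_{i+1},p_i]$. So, for $i<r-r_0$ and $p$ in this interval,
\[
k-A(1-p)\le Cp_i^{m-k}p\le p_{i+1}^{n-k}p/C\le d_n(p).
\]
Thus $A\ge Q_n$ up to the last threshold. Beyond it, $k-A=d_m(p_{r-r_0})\le\exp(-\lambda^{r-r_0})$. Proposition~\ref{prop:curves}(a) gives $1-\gamma^{\bat}_{m,n,k,r}\le\exp(-\lambda^{r-r_0})$.

\emph{The hard instance.} Let $\kappa=2^{-n-2}C^{-2}$, $\nu_0=1$ and $\nu_{i+1}=\kappa2^{-i}\nu_i^{\lambda}$. In particular, $2\nu_{i+1}\le\nu_i$. Consider
\[
v(u)=\sum_{i=0}^rw_i\one\{u\le1-2\nu_{i+1}\},\qquad w_i=\frac{C}{\nu_i^{m-k}\nu_{i+1}},\qquad W=\sum_{i=0}^rw_i.
\]
Since $\nu_{i+1}^{n-k}\le\kappa2^{-i}\nu_i^{m-k}$, we have $w_id_n(2\nu_{i+1})\le C^22^n\kappa2^{-i}=2^{-i-2}$. Therefore $kW-1/2\le\OPT_n(v)\le kW$.

Take any thresholds $q_1\le\dots\le q_r$. Put $\bar q_i=1-q_i$ for $0\le i\le r$, and $\bar q_{r+1}=0$. Let $i\in\{0,\dots,r\}$ be the least index with $\bar q_{i+1}<\nu_{i+1}$. Then $\bar q_i\ge\nu_i\ge2\nu_{i+1}$, and Proposition~\ref{prop:curves}(c) gives
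\[
k-A(1-2\nu_{i+1})\ge d_m(\bar q_i)\,\frac{2\nu_{i+1}-\bar q_{i+1}}{\bar q_i-\bar q_{i+1}}\ge\frac{d_m(\bar q_i)}{\bar q_i}\,\nu_{i+1}\ge\frac{\nu_i^{m-k}\nu_{i+1}}{C}=\frac1{w_i}.
\]
Hence $\ALG(v)\le kW-1$, and the relative loss is at least $1/(2kW)$. Unrolling the recursion gives
\[
\ln(1/\nu_i)\le\lambda^i\sum_{l\ge0}\lambda^{-l-1}\ln(2^l/\kappa)=O(\lambda^i).
\]
So $\ln W=O(\lambda^r)$, which completes the proof.
\end{proof}

\section{Final Remarks}

The single-threshold curve $\Gamma_k$ of~\cite{CPV} turns out to govern scheduled algorithms with any number of thresholds. To first order, additional thresholds only change the market size at which this curve is evaluated. The new size depends on whether a buyer who declines one price can be offered the next.

Two regimes are not settled by our converse. First, when $k\to\infty$ with $\beta$ and $r$ fixed, it does not determine the error exponent of adaptive algorithms, and we do not claim that schedules are optimal there. Second, when $\beta_*-1=O(\sqrt{\ln k/k})$, the error in \eqref{eq:sandwich} is at least of the order of $\beta_*-1$. Theorem~\ref{thm:complexity} then determines the total number of buyers to first order, but not the number of additional ones. The guarantees of Theorem~\ref{thm:guarantee} hold in both regimes.

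The online and batched models are the extreme cases of a model in which each buyer stays for $s$ consecutive thresholds. It would be interesting to find the compounding formula for $1<s<r$.

\end{document}
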